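# Stability and genericity of the zero duality gap in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The duality gap of a linear semi-infinite program is 0-stable when it vanishes for all sufficiently small admissible perturbations of the data. Goberna, Ridolfi and Vera de Serio studied this property in seven perturbation scenarios. Their characterization leaves out perturbations of the right-hand side alone when there are infinitely many constraints, and their conditions for genericity are only sufficient. We characterize 0-stability in the remaining scenario and compute its exact radius, with no boundedness or continuity assumption. When the infimum of the slacks is finite everywhere, as it is for consistent systems with bounded gradients, we also obtain a Slater-type criterion and the distance to the set of 0-stable parameters. Finally, we give necessary and sufficient conditions for 0-stability to be generic in each of the seven scenarios.

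**Keywords** Linear semi-infinite programming · Duality gap function · Stability radius · Genericity

**Mathematics Subject Classification (2020)** 90C34, 90C31, 90C46, 90C05

## 1 Introduction

A linear program with infinitely many constraints may have a positive duality gap even when it and its dual are both consistent. Since data are seldom exact, one wants to know when a zero gap survives small errors, how large the errors may be, and whether this is the typical situation.

Let $T$ be a nonempty set and $(a,b,c)\in(\mathbb R^n)^T\times\mathbb R^T\times\mathbb R^n$. We consider the problem
$$P:\ \inf_{x\in\mathbb R^n}\{c'x:\ a_t'x\ge b_t\ \ \forall t\in T\}$$
and its Haar dual
$$D:\ \sup_{\lambda\in\mathbb R^{(T)}_+}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$
where $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. Their optimal values are $v^P\ge v^D$. The *duality gap* $g$ equals $v^P-v^D$ if both problems are consistent, and $+\infty$ if not.

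A *scenario* specifies which of $a,b,c$ may be perturbed. The perturbable data form a parameter space $\Theta$ with the topology of uniform convergence, and $\Theta_{cc}\subset\Theta$ is the set where both problems are consistent. Following [10], $g$ is *0-stable* at $\theta$ if it vanishes on a neighborhood of $\theta$. We write $Z$ for the open set of such parameters, and call 0-stability *generic* if $\Theta_{cc}\subset\operatorname{cl}Z$.

The closest earlier work is that of Goberna, Ridolfi and Vera de Serio [10]. Their Theorem 2 gives $Z=\operatorname{int}\Theta_{cc}$, with one substantial exception: $T$ is infinite and only $b$ is perturbed. Their Example 2 shows that the equality can fail there, and $Z$ is left undetermined. Their Theorem 3 gives sufficient conditions for genericity, and does not cover the exceptional case either.

Other authors have treated related questions. The stability of the primal-dual states under perturbations of all the data is studied in [11] and [13], and [9] carries the seven-scenario analysis of consistency over to Banach spaces. Duality for all linear objectives, or all linear perturbations of the objective, is characterized in [7] and [6]. For conic programs, [14] derives a zero gap from interiority conditions, and [12] characterizes perturbed strong duality by closedness-type conditions. Fourier–Motzkin elimination is used in [1] to characterize a zero gap at a fixed $b$, and in [2] to study the sensitivity of $v^P$ with respect to $b$. As far as we know, the two questions left by [10] have not been answered in this literature.

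We prove the following results.

- When only $b$ is perturbed, Theorem 1 characterizes 0-stability at any $b\in\Theta_{cc}$ and gives its exact radius in terms of the nominal data. Together with [10], this determines $Z$ in every scenario.
- If, in addition, $\inf_t(a_t'x-b_t)$ is finite for every $x$, Theorem 2 gives a primal criterion of Slater type and Theorem 3 gives the distance from $b$ to $Z$.
- Theorem 4 characterizes genericity in all seven scenarios, with no restriction on $T$ or on the data. When only $a$ is perturbed, the answer depends on whether $b$ has a zero entry.

Section 2 collects known facts and introduces a reduced problem. Section 3 deals with perturbations of the right-hand side, and Section 4 with genericity.

## 2 The seven scenarios and the reduced problem

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $d_\infty$ for the associated extended distance, and $\gamma^+=\max\{\gamma,0\}$. By convention $\inf\emptyset=+\infty$. The convex cone generated by $\{a_t:t\in T\}$, origin included, is $\operatorname{cone}(a)$. Given $(a,b)$, put
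$$s_t(x):=a_t'x-b_t,\qquad s(x):=\inf_{t\in T}s_t(x),\qquad X:=\{x\in\mathbb R^n:s(x)>-\infty\}.$$
The *slack function* $s$ is concave, so $X$ is convex. Two conditions from [10] will be used:

(C1) $s(\bar x)>0$ for some $\bar x\in\mathbb R^n$ (the strong Slater condition).

(C2) $c\in\operatorname{int}\operatorname{cone}(a)$.

Table 1 lists the scenarios, with the sufficient conditions for genericity proved in [10, Theorem 3].

| Scenario | Perturbable data | Sufficient condition for genericity [10] |
|---|---|---|
| 1 | $(a,b,c)$ | $\lvert T\rvert\ge n$ |
| 2 | $(a,b)$ | $\lvert T\rvert\ge n$ or $c=0$ |
| 3 | $(a,c)$ | $\lvert T\rvert\ge n$ and $\sup_tb_t\le0$ |
| 4 | $(b,c)$ | $\dim\operatorname{cone}(a)=n$ |
| 5 | $a$ | $\lvert T\rvert\ge n$ and $\sup_tb_t\le0$ |
| 6 | $b$ | $T$ finite |
| 7 | $c$ | $\dim\operatorname{cone}(a)=n$ |

Table 1

We also use four known results.

(K1) *Farkas' lemma* [8, Theorem 3.1]. If $P$ is consistent, then $u'x\ge\gamma$ holds on its feasible set if and only if $(u,\gamma)$ lies in the closed convex cone generated by the vectors $(a_t,b_t)$ and $(0,-1)$.

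(K2) [8, Theorem 8.1]. If $P$ is consistent and $c\in\operatorname{rint}\operatorname{cone}(a)$, then $P$ is solvable and $v^P=v^D$.

(K3) [13, Lemma 3.4]. Condition (C2) persists under sufficiently small perturbations of $(a,c)$.

(K4) [10, Theorem 1]. In scenario 6, an element of $\Theta_{cc}$ is interior to $\Theta_{cc}$ if and only if (C1) holds. In scenarios 1, 3, 4 and 7, and in scenarios 2 and 5 with $c\ne0$, every element of $\operatorname{int}\Theta_{cc}$ satisfies (C2).

Suppose that $v^P$ is finite. By (K1) and Carathéodory's theorem, there are $\eta_k\ge0$ and $\lambda^k\in\mathbb R_+^{(T)}$, each with at most $n+1$ nonzero entries, such that
$$\sum_{t\in T}\lambda_t^ks_t(x)+\eta_k\longrightarrow c'x-v^P\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
Condition (C1) clearly persists under small perturbations. Hence (K2) and (K3) give, in every scenario,
$$\text{(C1) and (C2)}\ \Longrightarrow\ \theta\in Z.\tag{2}$$
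If $c=0$ is fixed, then $v^P=v^D=0$ on $\Theta_{cc}$, so $Z=\operatorname{int}\Theta_{cc}$. This settles scenario 2 with $c=0$, the only case besides scenario 6 that [10, Theorem 2] omits.

Now let $c\in\operatorname{cone}(a)$, and define
$$S:=\{t\in T:\lambda_t>0\text{ for some feasible solution }\lambda\text{ of }D\},\qquad L:=\operatorname{span}\{a_t:t\in S\}.$$
These sets do not depend on $b$, and $c\in L$. The *reduced problem* is
$$P_S(b):\ \inf_{y\in\mathbb R^n}\{c'y:\ a_t'y\ge b_t\ \ \forall t\in S\}.$$
Orthogonal projection of $y$ onto $L$ changes neither its objective value nor its slacks in $P_S(b)$. The next lemma is an instance of facial reduction [3].

**Lemma 1** *(The reduced problem) Let $c\in\operatorname{cone}(a)$.*

*(i) $D$ has a feasible solution $\bar\lambda$ whose support $I_0$ satisfies $\operatorname{span}\{a_t:t\in I_0\}=L$.*

*(ii) If $P_S(b)$ is consistent, it has an optimal solution in $L$ and its value is $v^D(b)$.*

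*(iii) A sequence $\{y^k\}\subset L$ is bounded if $\{c'y^k\}$ is bounded above and $\{a_t'y^k\}$ is bounded below for each $t\in I_0$.*

*Proof* If $S=\emptyset$, then $c=0$, $L=\{0\}$, and all the statements are trivial. Let $S\ne\emptyset$.

(i) Choose a basis of $L$ among the $a_t$, $t\in S$. For each chosen index take a dual feasible solution that is positive there, and average these solutions.

(ii) By (i), $c\in\operatorname{rint}\operatorname{cone}\{a_t:t\in S\}$. The dual of $P_S(b)$ has the same feasible solutions as $D$. Apply (K2) and project onto $L$.

(iii) Since $c'y^k=\sum_{t\in I_0}\bar\lambda_ta_t'y^k$, each sequence $\{a_t'y^k\}$, $t\in I_0$, is bounded. These vectors $a_t$ span $L$. □

## 3 Stability of the duality gap under right-hand side perturbations

Throughout this section we work in scenario 6 with a given $b\in\Theta_{cc}$. Perturbations $w$ are arbitrary bounded functions on $T$, and $P(b+w)$ has the constraints $s_t(x)\ge w_t$. Real numbers are identified with constant functions. The continuity statements of [10, Theorem 2] extend to this scenario by a standard convexity argument.

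**Proposition 1** *The following are equivalent: (i) $g$ is Lipschitz near $b$; (ii) $g$ is continuous at $b$; (iii) $g$ is upper semicontinuous at $b$; (iv) $b\in\operatorname{int}\Theta_{cc}$. In that case $v^P$ and $v^D$ are also Lipschitz near $b$.*

*Proof* Since $g(b)$ is finite, (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). Assume (iv). By (K4) there is $\bar x$ with $\delta:=s(\bar x)>0$. For $\|w\|_\infty\le\delta$,
$$-\infty<v^D(b-\delta)\le v^D(b+w)\le v^P(b+w)\le c'\bar x.$$
Both optimal values are thus bounded convex functions of $w$ on a ball of $\ell_\infty(T)$. So they are Lipschitz on the ball of half the radius. □

### 3.1 Arbitrary data

The *radius of 0-stability* is
$$R(b):=\inf\{\|w\|_\infty:g(b+w)\ne0\},$$
so that $b\in Z$ if and only if $R(b)>0$. We express it through two quantities. The first is
$$\rho(b):=\sup_{x\in\mathbb R^n}s(x)\in[0,+\infty],$$
which is, up to sign, the consistency value of [4].

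The second involves multipliers attached to limits of constraints. This device is related to the compactification of the index set in [5] and to the limit functionals of [2]. Put $\hat s_t:=s_t$ for $t\in S$ and $\hat s_t:\equiv+\infty$ for $t\notin S$, and let
$$Y:=\{y\in\mathbb R^n:\inf_{t\in T}\hat s_t(y)>-\infty\}\supset X.$$

A *limit constraint* is a sequence $\tau=\{t^k\}\subset T$, possibly constant, such that $s_\tau(x):=\lim_ks_{t^k}(x)$ exists in $\mathbb R$ for every $x\in X$. For $y\in Y$ we set $\hat s_\tau(y):=\limsup_k\hat s_{t^k}(y)\in(-\infty,+\infty]$.

**Definition 1** A *limit multiplier* is a finite, possibly empty, family $M=\{(\mu_i,\tau_i)\}$ of numbers $\mu_i>0$ and limit constraints $\tau_i=\{t_i^k\}_k$ whose Lagrangian
$$\ell_M(x):=c'x-\sum_i\mu_is_{\tau_i}(x),\qquad x\in X,$$
has a finite infimum $v(M)$ on $X$. Given $\varepsilon>0$, we call $M$ *$\varepsilon$-complementary* if $v(M)$ is also the infimum of $\ell_M$ on
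$$X_\varepsilon(M):=\{x\in X:\ s(x)\ge-\varepsilon,\ \ s_{\tau_i}(x)\le\varepsilon\ \text{ for all }i\}.$$
We call $M$ *regular* if
$$c'y\ge v(M)+\sum_i\mu_i\hat s_{\tau_i}(y)\qquad\text{for all }y\in Y,\tag{3}$$
and *singular* otherwise.

Regularity says that the bound certified by $M$ on $X$ remains valid for the reduced problem on $Y$. In particular, $M$ is singular if some $\tau_i$ has infinitely many terms outside $S$. The second quantity is
$$\sigma(b):=\inf\{\varepsilon>0:\text{ there is a singular }\varepsilon\text{-complementary limit multiplier}\}.$$

**Lemma 2** *(Optimal limit multipliers) Let $\|w\|_\infty<\rho(b)$. There is a limit multiplier $M$, with at most $n+1$ members, for which the limits $\omega_i:=\lim_kw_{t_i^k}$ exist and*
$$v^P(b+w)=v(M)+\sum_i\mu_i\omega_i.$$
*Moreover, $M$ is $\varepsilon$-complementary for every $\varepsilon>\|w\|_\infty$.*

*Proof* Choose $\bar x$ with $s(\bar x)>\|w\|_\infty$. The value $p:=v^P(b+w)$ is finite. By (1) for $b+w$, there are $\lambda_i^k\ge0$, $t_i^k\in T$ and $\eta_k\ge0$ with
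$$\sum_{i=1}^{n+1}\lambda_i^k\big(s_{t_i^k}(x)-w_{t_i^k}\big)+\eta_k\longrightarrow c'x-p\qquad\text{for all }x.\tag{4}$$
Taking $x=\bar x$ shows that the $\lambda_i^k$ are bounded. After passing to a subsequence, $\lambda_i^k\to\mu_i\ge0$ and $w_{t_i^k}\to\omega_i$.

Fix $x\in X$. Each summand in (4) is bounded below uniformly in $k$, and the sum converges. So each summand is bounded, and $\{s_{t_i^k}(x)\}_k$ is bounded whenever $\mu_i>0$. Pass to a subsequence along which these sequences converge at finitely many points of $X$ that span its affine hull. As the functions $s_t$ are affine, $\tau_i:=\{t_i^k\}_k$ is then a limit constraint whenever $\mu_i>0$. Let $M$ consist of these pairs $(\mu_i,\tau_i)$. From now on, sums run over them only.

The remaining summands in (4) have nonnegative lower limits on $X$. Therefore
$$h(x):=\ell_M(x)+\sum_i\mu_i\omega_i-p\ge0\qquad\text{for all }x\in X.$$
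Let $\{x^j\}$ be a minimizing sequence of $P(b+w)$. Then $s(x^j)\ge-\|w\|_\infty$ and $s_{\tau_i}(x^j)\ge\omega_i$. Moreover,
$$h(x^j)+\sum_i\mu_i\big(s_{\tau_i}(x^j)-\omega_i\big)=c'x^j-p\longrightarrow0.$$
All the terms on the left are nonnegative, so $h(x^j)\to0$ and $s_{\tau_i}(x^j)\to\omega_i$. Hence $v(M)=p-\sum_i\mu_i\omega_i=\lim_j\ell_M(x^j)$. If $\varepsilon>\|w\|_\infty$, then $x^j\in X_\varepsilon(M)$ for large $j$. □

**Theorem 1** *(Characterization and radius of 0-stability) In scenario 6, every $b\in\Theta_{cc}$ satisfies*
$$R(b)=\min\{\rho(b),\sigma(b)\}.$$
*In particular, $g$ is 0-stable at $b$ if and only if (C1) holds and, for some $\varepsilon>0$, all $\varepsilon$-complementary limit multipliers are regular.*

*Proof* [$\ge$] Let $\|w\|_\infty<\min\{\rho(b),\sigma(b)\}$ and take $M$ from Lemma 2. It is $\varepsilon$-complementary for some $\varepsilon<\sigma(b)$, hence regular. Let $y$ be optimal for $P_S(b+w)$. Then $\hat s_t(y)\ge w_t$ for all $t$, so $y\in Y$ and $\hat s_{\tau_i}(y)\ge\omega_i$. By Lemma 1 and (3),
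$$v^D(b+w)=c'y\ge v(M)+\sum_i\mu_i\omega_i=v^P(b+w).$$
Thus $g(b+w)=0$.

[$\le$] For every constant $r>\rho(b)$ the problem $P(b+r)$ is inconsistent, so $R(b)\le\rho(b)$. It remains to show that every $\varepsilon$-complementary limit multiplier $M$ with $\varepsilon<R(b)$ is regular.

Fix $\varepsilon_1\in(\varepsilon,R(b))$ and $y\in Y$. Take any $N>0$ such that $\hat s_t(y)\ge-N$ for all $t$, and then $\alpha\in(0,1)$ with $\alpha N\le\varepsilon_1-\varepsilon$. Put
$$z_t:=\min\{\hat s_t(y),N\},\qquad\zeta_i:=\limsup_kz_{t_i^k}=\min\{\hat s_{\tau_i}(y),N\}.$$
Given $x\in X_\varepsilon(M)$, define the perturbation
$$w_t:=\min\{\varepsilon_1,\ (1-\alpha)s_t(x)+\alpha z_t\},\qquad t\in T.$$
Then $\|w\|_\infty\le\varepsilon_1$, so $g(b+w)=0$. The point $(1-\alpha)x+\alpha y$ is feasible for $P_S(b+w)$. Hence
$$v^P(b+w)=v^D(b+w)\le(1-\alpha)c'x+\alpha c'y.\tag{5}$$

Since $(1-\alpha)s_{\tau_i}(x)+\alpha\zeta_i\le\varepsilon+\alpha N\le\varepsilon_1$, we have
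$$\limsup_kw_{t_i^k}=(1-\alpha)s_{\tau_i}(x)+\alpha\zeta_i.$$
Every feasible point $u$ of $P(b+w)$ lies in $X$ and satisfies $s_{\tau_i}(u)\ge\limsup_kw_{t_i^k}$. Writing $c'u=\ell_M(u)+\sum_i\mu_is_{\tau_i}(u)$, we obtain
$$v^P(b+w)\ge v(M)+\sum_i\mu_i\big((1-\alpha)s_{\tau_i}(x)+\alpha\zeta_i\big).\tag{6}$$
From (5) and (6),
$$(1-\alpha)\ell_M(x)+\alpha\Big(c'y-\sum_i\mu_i\zeta_i\Big)\ge v(M).$$
Neither $\alpha$ nor the $\zeta_i$ depend on $x$. Taking the infimum over $x\in X_\varepsilon(M)$ and using $\varepsilon$-complementarity gives $c'y\ge v(M)+\sum_i\mu_i\zeta_i$. Letting $N\to\infty$ yields (3). □

A multiplier can be singular even if it only uses indices in $S$.

*Example 1* In $\mathbb R^3$, minimize $x_2$ subject to
$$x_2+x_1\ge0,\qquad x_2-x_1\ge0,\qquad x_3\pm kx_1\ge0\quad(k\in\mathbb N).$$
Here $S$ consists of the first two constraints, $X=\{x:x_1=0\}$ and $Y=\mathbb R^3$. Condition (C1) holds at $(0,1,1)'$.

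Let $M$ put weight 1 on the first constraint. Then $\ell_M=0$ on $X$, and $0\in X_\varepsilon(M)$ for all $\varepsilon>0$. Inequality (3) reads $y_1\le0$ and fails on $Y$. So $R(b)=0$. Indeed, raising the first right-hand side to $\delta>0$ gives $v^P=\delta$ and $v^D=\delta/2$.

### 3.2 Systems with a finite slack function

We now assume that $X=\mathbb R^n$, so that $s$ is continuous. As $P$ is consistent, this holds whenever $\{a_t\}_{t\in T}$ is bounded. The assumption is unaffected by bounded perturbations of $b$.

**Corollary 1** *If $X=\mathbb R^n$, then*
$$\sigma(b)=\inf\ \max\{0,\ -s(x),\ u_1'x-\beta_1,\dots,u_m'x-\beta_m\}.$$
*The infimum runs over all $x\in\mathbb R^n$ and all nonempty finite families $(u_i,\beta_i)\in\operatorname{cl}\{(a_t,b_t):t\in T\}$ such that $(u_1,\beta_1)\in\operatorname{cl}\{(a_t,b_t):t\notin S\}$ and $c$ is a combination of $u_1,\dots,u_m$ with positive coefficients.*

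*Proof* The limit constraints are now the sequences along which $(a_t,b_t)$ converges. Let $(u_i,\beta_i)$ be the limit along $\tau_i$. The affine function $\ell_M$ is bounded below exactly when $c=\sum_i\mu_iu_i$, and it is then constant. So $\varepsilon$-complementarity means $X_\varepsilon(M)\ne\emptyset$. If every $\tau_i$ lies eventually in $S$, then (3) holds with equality. Otherwise $M$ is singular. □

There is also a criterion without multipliers. It involves the following condition.

(C3) For every optimal solution $y$ of $P_S(b)$ there are $x\in\mathbb R^n$ and $\varepsilon>0$ such that
$$c'x=c'y,\qquad s_t(x)\ge\varepsilon\quad(t\notin S),\qquad s_t(x)\ge\min\{\varepsilon,s_t(y)\}\quad(t\in S).$$

In words, $y$ can be moved at no cost so as to satisfy the discarded constraints with a uniform margin, without reducing its small slacks.

**Lemma 3** *Let $X=\mathbb R^n$, let $y,x,\varepsilon$ be as in (C3), and let $y^k\to y$. The points $x^k:=x+y^k-y$ satisfy $c'x^k=c'y^k$ and, for all large $k$,*
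$$s_t(x^k)\ge\min\{\varepsilon/2,\hat s_t(y^k)\}\qquad\text{for all }t\in T.$$

*Proof* The equality is clear. Let $T_1:=\{t:\hat s_t(y)\ge\varepsilon\}$. If $T_1\ne\emptyset$, the concave function $\inf_{t\in T_1}s_t$ is finite on $\mathbb R^n$, hence continuous. It is at least $\varepsilon$ at $x$, so it is at least $\varepsilon/2$ at $x^k$ for large $k$. If $t\notin T_1$, then $t\in S$ and $s_t(x)\ge s_t(y)$, so
$$s_t(x^k)=s_t(y^k)+s_t(x)-s_t(y)\ge s_t(y^k).\qquad\square$$

**Theorem 2** *(Slater-type characterization) In scenario 6, let $b\in\Theta_{cc}$ and $X=\mathbb R^n$. Then $g$ is 0-stable at $b$ if and only if (C1) and (C3) hold.*

*Proof* [⇐] Suppose that $\|w^k\|_\infty\to0$ and $g(b+w^k)\ne0$ for all $k$. By (C1) we may assume that $b+w^k\in\Theta_{cc}$. Let $y^k\in L$ be optimal for $P_S(b+w^k)$. By Proposition 1, $c'y^k=v^D(b+w^k)\to v^D(b)$. By Lemma 1(iii) we may assume that $y^k\to y$, and $y$ is then optimal for $P_S(b)$.

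Apply (C3) to $y$. For large $k$, the point $x^k$ of Lemma 3 is feasible for $P(b+w^k)$ and has cost $v^D(b+w^k)$. So $g(b+w^k)=0$, a contradiction.

[⇒] Condition (C1) follows from (K4). Choose $\varepsilon>0$ with $2\varepsilon<R(b)$. Let $y$ be optimal for $P_S(b)$ and put
$$w_t:=\min\{2\varepsilon,\hat s_t(y)\}\in[0,2\varepsilon].$$
Then $y$ is also optimal for $P_S(b+w)$, and so $v^P(b+w)=v^D(b+w)=c'y$.

Let $\{x^j\}$ be a minimizing sequence of $P(b+w)$, and let $y^j$ be the projection of $x^j$ onto $L$. By Lemma 1(iii) we may assume that $y^j\to\bar y\in L$. Then $c'\bar y=c'y$ and $s_t(\bar y)\ge w_t$ for $t\in S$.

Take $K>0$ such that $s\ge-K$ on the unit ball centered at $\bar y$, and $\alpha\in(0,1)$ such that $2\varepsilon(1-\alpha)-\alpha K\ge\varepsilon$. Fix $j$ so large that $u:=y^j+(\bar y-y^j)/\alpha$ lies in that ball, and set $x:=(1-\alpha)x^j+\alpha u$.

The projection of $x$ onto $L$ is $\bar y$. Hence $c'x=c'y$, and $s_t(x)\ge w_t\ge\min\{\varepsilon,s_t(y)\}$ for $t\in S$. For $t\notin S$ we have $s_t(x)\ge2\varepsilon(1-\alpha)-\alpha K\ge\varepsilon$. □

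**Corollary 2** *Let $X=\mathbb R^n$, and suppose that $S$ is finite or that $P_S(b)$ has only one optimal solution in $L$. Then $g$ is 0-stable at $b$ if and only if (C1) holds and $P_S(b)$ has an optimal solution $x$ with $\inf_{t\notin S}s_t(x)>0$.*

*Proof* Condition (C3) provides such an $x$. Conversely, let $x$ be given and let $y$ be optimal for $P_S(b)$. In the case of uniqueness, $s_t(x)=s_t(y)$ on $S$, so (C3) holds.

If $S$ is finite, take $x_\alpha:=(1-\alpha)x+\alpha y$ with $\alpha>0$ so small that $\inf_{t\notin S}s_t(x_\alpha)>0$. On $S$ we have $s_t(x_\alpha)\ge\alpha s_t(y)$. So $x_\alpha$ satisfies (C3) for small $\varepsilon$. □

The next result locates the 0-stable parameters as seen from an unstable one.

**Theorem 3** *(Distance to 0-stability) In scenario 6, let $b\in\Theta_{cc}$ and $X=\mathbb R^n$. Then $d_\infty(b,Z)=\kappa(b)$, where*
$$\kappa(b):=\inf\big\{\varepsilon>0:\ \text{some }x\text{ satisfies }s(x)\ge-\varepsilon\text{ and }c\in\operatorname{cone}\{a_t:s_t(x)\le\varepsilon\}\big\}.$$

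*Proof* [$\le$] Let $\varepsilon$ and $x$ be as in the definition of $\kappa(b)$, and let $\delta>0$. By Carathéodory's theorem, $c=\sum_{t\in I}\lambda_ta_t$, where $\lambda_t>0$ and $|s_t(x)|\le\varepsilon$ on $I$, and the $a_t$, $t\in I$, are linearly independent. Put $w_t:=s_t(x)$ on $I$ and $w_t:=-\varepsilon-\delta$ elsewhere.

If $\tilde w$ is close enough to $w$, linear independence gives a point $\tilde x$ close to $x$ with $s_t(\tilde x)=\tilde w_t$ on $I$. By continuity of $s$,
$$s_t(\tilde x)\ge-\varepsilon-\delta/2\ge\tilde w_t\qquad\text{for }t\notin I.$$
Thus $\tilde x$ and $\lambda$ are feasible and complementary for $b+\tilde w$, and $g(b+\tilde w)=0$. Hence $b+w\in Z$, with $\|w\|_\infty\le\varepsilon+\delta$.

[$\ge$] The definition gives $\kappa(b)\le\kappa(b+w)+\|w\|_\infty$. It therefore suffices to prove that $\kappa(b)=0$ when $b\in Z$ and $X=\mathbb R^n$.

Choose finite sets $I_0\subset S_1\subset S_2\subset\dots\subset S$ such that the vectors $(a_t,b_t)$, $t\in\bigcup_kS_k$, are dense in $\{(a_t,b_t):t\in S\}$. The finite linear program
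$$\inf\{c'y:s_t(y)\ge0\ \ \forall t\in S_k\}\tag{7}$$
and its dual are consistent. So (7) has an optimal solution $y^k\in L$, and $c'y^k\le v^D(b)$. By Lemma 1(iii) we may assume that $y^k\to y$. By density $y$ is feasible for $P_S(b)$, and hence optimal.

Theorem 2 allows us to apply (C3) to $y$. For large $k$, the point $x^k$ of Lemma 3 is optimal for (7). Complementary slackness then gives $c\in\operatorname{cone}\{a_t:s_t(x^k)=0\}$. Since $s(x^k)\to s(x)\ge0$, we conclude that $\kappa(b)=0$. □

*Example 2* Take the data of [10, Example 2]: $T=\mathbb N$, $a_1=(-1,0)'$, $a_2=c=(0,1)'$, and $a_t=(-1/t,1)'$ for $t\ge3$. Then $S=\{2\}$. Let $b$ be any bounded sequence and $\beta:=\limsup_tb_t$.

We have $\rho(b)=+\infty$ and $\sup_{x_1}s(x)=x_2-\max\{b_2,\beta\}$. In Corollary 1 every $u_i$ must equal $c$, and the best choice is $m=1$, $\beta_1=\beta$. Theorems 1 and 3 give
$$R(b)=\tfrac12(b_2-\beta)^+,\qquad d_\infty(b,Z)=\tfrac12(\beta-b_2)^+.$$

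*Example 3* In $\mathbb R^3$, minimize $x_2$ subject to
$$x_1\ge-1,\qquad x_2-\frac{x_1}k\ge0\quad(k\in\mathbb N),\qquad x_1+\frac{x_3}k\ge-\frac12\quad(k\in\mathbb N).$$
The data are bounded, (C1) holds at $(0,1,0)'$, and $S$ consists of the first two groups of constraints. The origin is optimal for $P_S(b)$ and has slack $1/2$ outside $S$. In particular $g(b)=0$.

Every dual feasible solution uses the first constraint. So any pair $(\varepsilon,x)$ in the definition of $\kappa(b)$ satisfies $x_1+1\le\varepsilon$ and $x_1+\frac12\ge-\varepsilon$, whence $\varepsilon\ge\frac14$. The point $(-\frac34,0,0)'$ attains this bound, so $d_\infty(b,Z)=\frac14$.

By Proposition 1, the gap is positive on an open dense subset of a neighborhood of $b$, although it vanishes at $b$. Thus the additional hypothesis of Corollary 2 cannot be dropped.

## 4 Genericity of the 0-stability

### 4.1 Perturbations of the gradients

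The idea of the next lemma appears in the proof of [10, Lemma 8].

**Lemma 4** *Let $|T|\ge n$ and $0\ne c\in\operatorname{cone}(a)$, and let (C1) hold. Then the corresponding parameter belongs to $\operatorname{cl}Z$ in scenarios 3 and 5.*

*Proof* Write $c=\sum_{t\in I}\lambda_ta_t$ with $\lambda_t>0$ and linearly independent $a_t$, and fix $p\in I$. Choose $J\subset T\setminus I$ with $|I|+|J|=n$. After an arbitrarily small change of the $a_t$, $t\in J$, the vectors indexed by $I\cup J$ form a basis.

Now replace $a_p$ by $a_p-(\eta/\lambda_p)\sum_{t\in J}a_t$, with $\eta>0$ small. We still have a basis, and the coordinates of $c$ in it are $\lambda_t$ on $I$ and $\eta$ on $J$. So (C2) holds. Since (C1) persists, (2) applies. □

**Proposition 2** *In scenario 5, let $|T|\ge n$, $c\ne0$, $\sup_tb_t>0$ and $a\in\Theta_{cc}$. Then $a\in\operatorname{cl}Z$ in each of the following cases:*

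*(i) $c'x\ne0$ for some feasible point $x$ of $P$;*

*(ii) $c'z>0$ for some $z\in X$;*

*(iii) $b_t\ne0$ for some $t\in S$.*

*Proof* By Lemma 4, it suffices to find $a^1$ arbitrarily close to $a$ that satisfies (C1) and $c\in\operatorname{cone}(a^1)$. Let $x$ be feasible for $P$. Then $x\ne0$, because $\sup_tb_t>0$. Let $\lambda$ be feasible for $D$, with support $I$, and put $\Lambda:=\sum_t\lambda_t>0$.

(i) Choose $x$ with $c'x\ne0$, and put $a_t^1:=a_t+\eta c$, where $|\eta|$ is small and $\eta\,c'x>0$. Then (C1) holds at $x$, and $\sum_t\lambda_ta_t^1=(1+\eta\Lambda)c$ is a positive multiple of $c$.

In the other two cases we may thus assume that $c'x=0$.

(ii) Take $K\ge0$ with $s(z)\ge-K$. For small $\alpha>0$, put $x_\alpha:=x+\alpha(z-x)$ and $a_t^1:=a_t+\eta_tx_\alpha/\|x_\alpha\|^2$, where
$$\eta_t:=\begin{cases}\alpha\big(c'z/\Lambda-a_t'(z-x)\big),&t\in I,\\ \alpha(K+1),&t\notin I.\end{cases}$$
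Then $a^1\to a$ uniformly as $\alpha\to0$. Since $\sum_t\lambda_t\eta_t=\alpha c'x=0$, we have $\sum_t\lambda_ta_t^1=c$. The new slacks at $x_\alpha$ are at least $\alpha c'z/\Lambda$ on $I$ and at least $\alpha$ elsewhere. So (C1) holds.

(iii) Choose $\lambda$ so that $b$ does not vanish identically on $I$. Since $\sum_t\lambda_tb_t\le c'x=0$, some $p\in I$ has $b_p<0$. For small $\eta>0$, replace $a_p$ by $a_p/(1+\eta)$ and $\lambda_p$ by $(1+\eta)\lambda_p$, updating $\Lambda$. This preserves dual feasibility. It also makes $s_p(x)>0$, because $b_p/(1+\eta)>b_p$.

Now put $a_t^1:=a_t+\eta_tx/\|x\|^2$, with $\eta_t:=\alpha$ for $t\ne p$ and $\eta_p:=-\alpha(\Lambda-\lambda_p)/\lambda_p$. Again $\sum_t\lambda_t\eta_t=0$, and (C1) holds at $x$ for small $\alpha>0$. □

Case (ii) covers every bounded $a\in\Theta_{cc}$. With unbounded gradients the conclusion can fail.

**Proposition 3** *In scenario 5, let $T$ be infinite, $n\ge2$ and $c\ne0$. If $b_p>0$ and $b_q=0$ for some $p,q\in T$, then $\operatorname{int}\Theta_{cc}$ is not dense in $\Theta_{cc}$.*

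*Proof* Take a unit vector $e$ orthogonal to $c$, and distinct indices $t_k\in T\setminus\{p,q\}$, $k\in\mathbb N$. Let $V$ consist of a basis of $e^\perp$ and the opposite vectors. Let $\{v_k\}\subset V$ take each value in $V$ infinitely often. With $m_t:=1+|b_t|$, define
$$a_q:=c,\qquad a_{t_k}:=m_{t_k}(e+kv_k),\qquad a_t:=m_te\quad\text{for all other }t.$$
The point $e$ is feasible and $c\in\operatorname{cone}(a)$, so $a\in\Theta_{cc}$.

Let $a^1\in\Theta_{cc}$ satisfy $\sup_t\|a_t^1-a_t\|<1$, and let $x$ be feasible for $a^1$. Divide the constraint $t_k$ by $km_{t_k}$, and let $k\to\infty$ along the indices with $v_k=v$. This gives $v'x\ge0$ for every $v\in V$, so $x=\gamma e$ for some $\gamma\in\mathbb R$.

For $t\ne q$ we have $e'a_t^1>m_t-1\ge0$. The constraint $p$ therefore forces $\gamma>0$, and the constraint $q$ then gives $e'a_q^1\ge0$. Thus $\operatorname{cone}(a^1)\subset\{u:e'u\ge0\}$, while $e'c=0$. Hence (C2) fails, and $a^1\notin\operatorname{int}\Theta_{cc}$ by (K4). □

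### 4.2 Perturbations of the right-hand side

For $c\in\operatorname{cone}(a)$, consider the following conditions on the fixed data $(a,c)$.

(C4) Whenever $\{\lambda^k\}\subset\mathbb R_+^{(T)}$ satisfies $\sup_k\sum_t\lambda_t^k<\infty$ and $\sum_t\lambda_t^ka_t\to c$, one has
$$c'y\le\liminf_k\sum_{t\in S}\lambda_t^k(a_t'y)^+\qquad\text{for all }y\in\mathbb R^n.$$

(C5) The vector $c$ is not a combination, with positive coefficients, of linearly independent vectors of $\operatorname{cl}\{a_t:t\in T\}$ at least one of which belongs to $\operatorname{cl}\{a_t:t\notin S\}$.

**Proposition 4** *In scenario 6 with $c\in\operatorname{cone}(a)$, the following are equivalent:*

*(i) 0-stability is generic;*

*(ii) $Z=\operatorname{int}\Theta_{cc}$;*

*(iii) (C4) holds.*

*If $\{a_t\}_{t\in T}$ is bounded, they are also equivalent to (C5).*

*Proof* [(i) ⇔ (ii)] Under (i), Proposition 1 shows that $g$ vanishes on $\operatorname{int}\Theta_{cc}$, which gives (ii). Conversely, if $b\in\Theta_{cc}$, then $b-\varepsilon\in\operatorname{int}\Theta_{cc}$ for all $\varepsilon>0$, by (K4).

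[(iii) ⇒ (ii)] Let $b\in\operatorname{int}\Theta_{cc}$, choose $\bar x$ with $s(\bar x)>0$, and take $\lambda^k$ as in (1). Then $\sum_t\lambda_t^ka_t\to c$ and
$$\limsup_k\sum_t\lambda_t^ks_t(\bar x)\le c'\bar x-v^P(b).$$
In particular, the sums $\sum_t\lambda_t^k$ are bounded. Let $y$ be optimal for $P_S(b)$. For $t\in S$ we have $(a_t'(\bar x-y))^+\le s_t(\bar x)$. Applying (C4) to $\bar x-y$ gives $c'(\bar x-y)\le c'\bar x-v^P(b)$. So $v^P(b)\le c'y=v^D(b)$, and $g$ vanishes on $\operatorname{int}\Theta_{cc}$.

[(ii) ⇒ (iii)] Suppose that (C4) fails for $\{\lambda^k\}$ and $y$. Put $h_t:=(a_t'y)^+$ on $S$ and $h_t:=0$ elsewhere. After passing to a subsequence, for some $N>0$,
$$\sum_t\lambda_t^k\le N,\qquad\sum_t\lambda_t^ka_t\to c,\qquad\sum_t\lambda_t^kh_t\to\gamma<c'y.\tag{8}$$
Take $\eta>0$ with $\gamma+\eta N<c'y$, and let $b_t:=-h_t-\eta$. Condition (C1) holds at the origin, so $b\in\operatorname{int}\Theta_{cc}$. The point $-y$ is feasible for $P_S(b)$, so $v^D(b)\le-c'y$. Every feasible point $x$ of $P(b)$ satisfies
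$$c'x=\lim_k\sum_t\lambda_t^ka_t'x\ge-\gamma-\eta N.$$
Hence $g(b)\ge c'y-\gamma-\eta N>0$, and (ii) fails.

[(C4) ⇒ (C5)] Suppose that $c=\sum_{i=1}^m\mu_iu_i$ with $\mu_i>0$ and linearly independent vectors $u_i=\lim_ka_{t_i^k}$, where $t_1^k\notin S$ for all $k$. Choose $y$ with $u_i'y=1$ for all $i$, and let $\lambda^k$ place the weight $\mu_i$ at $t_i^k$. Then
$$\limsup_k\sum_{t\in S}\lambda_t^k(a_t'y)^+\le\sum_{i\ge2}\mu_i<c'y,$$
so (C4) fails.

[(C5) ⇒ (C4) for bounded $a$] Suppose that (8) holds. Apply Carathéodory's theorem to the vectors $(a_t,h_t,1)\in\mathbb R^{n+2}$. We may then assume that $\lambda^k$ consists of weights $\lambda_i^k\ge0$ placed at indices $t_i^k$, $i=1,\dots,n+2$.

Pass to a subsequence such that $\lambda_i^k\to\mu_i$, $a_{t_i^k}\to u_i$, and $J:=\{i:t_i^k\in S\}$ does not depend on $k$. Then
$$\mu\in Q:=\Big\{\nu\in\mathbb R_+^{n+2}:\sum_i\nu_iu_i=c\Big\},\qquad\sum_{i\in J}\mu_i(u_i'y)^+=\gamma<c'y.$$
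The recession cone of the polyhedron $Q$ lies in $\mathbb R_+^{n+2}$. So some convex combination $\nu$ of its vertices satisfies $\nu\le\mu$. If all the vertices were supported in $J$, we would get $c'y=\sum_{i\in J}\nu_iu_i'y\le\gamma$, which is false.

Hence some vertex has a positive entry outside $J$. The vectors $u_i$ indexed by the support of a vertex are linearly independent, so (C5) fails. □

*Remark 1* Let $T$ be a compact Hausdorff space and $a$ continuous, while $b$ still ranges over all of $\mathbb R^T$. The two closures in (C5) are then $a(T)$ and $a(\operatorname{cl}(T\setminus S))$. So, for $c\in\operatorname{cone}(a)$, 0-stability is generic in scenario 6 exactly when every basic feasible solution of $D$ is supported in the interior of $S$ in $T$. Here *basic* means that the gradients on the support are linearly independent.

### 4.3 The seven scenarios

**Theorem 4** *(Characterization of generic 0-stability) Let $T$ be any nonempty set, and let the unperturbed data be arbitrary. In each scenario, 0-stability is generic if and only if the corresponding condition in Table 2 holds.*

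| Scenario | Parameter | Necessary and sufficient condition |
|---|---|---|
| 1 | $(a,b,c)$ | $\lvert T\rvert\ge n$ |
| 2 | $(a,b)$ | $\lvert T\rvert\ge n$ or $c=0$ |
| 3 | $(a,c)$ | $\lvert T\rvert\ge n$ |
| 4 | $(b,c)$ | $\dim\operatorname{cone}(a)=n$ |
| 5 | $a$ | Either $c=0$, or $\lvert T\rvert\ge n$ and at least one of the following holds: $T$ is finite; $n=1$; $\sup_tb_t\le0$; $b_t\ne0$ for all $t$ |
| 6 | $b$ | $c\notin\operatorname{cone}(a)$, or (C4) (equivalently (C5), if $a$ is bounded) |
| 7 | $c$ | $P$ is inconsistent, or $\dim\operatorname{cone}(a)=n$ |

Table 2

*Proof* The first alternatives in scenarios 6 and 7 are exactly the cases where $\Theta_{cc}=\emptyset$, and genericity is then vacuous. The rest of scenario 6 is Proposition 4. We turn to the other scenarios.

*Necessity.* Leave aside scenarios 2 and 5 with $c=0$, and scenario 7 with $P$ inconsistent. In the remaining cases $\Theta_{cc}\ne\emptyset$:

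- In scenario 4, take $(b,c)=(0,0)$. In scenario 7, take $c=0$.
- In scenarios 1, 2, 3 and 5, for any $b$ and any $c\ne0$, the choice $a_t:=(1+|b_t|)c$ makes $D$ consistent and $c/\|c\|^2$ feasible for $P$.

Genericity therefore implies $\operatorname{int}\Theta_{cc}\ne\emptyset$. By (K4), some parameter satisfies (C2). This forces $|T|\ge n$, and also $\dim\operatorname{cone}(a)=n$ when $a$ is fixed. In scenario 5, if none of the four listed alternatives holds, Proposition 3 excludes genericity.

*Sufficiency.* Table 1 covers scenarios 1, 2, 4 and 7. It also covers scenarios 3 and 5 when $|T|\ge n$ and $\sup_tb_t\le0$. Three cases remain.

Scenario 3, with $|T|\ge n$ and $b_p>0$ for some $p$. Let $(a,c)\in\Theta_{cc}$ and let $x$ be feasible. Then $x\ne0$ and $a_p\ne0$. If $c=0$, replace it by a small positive multiple of $a_p$. So we may assume that $0\ne c=\sum_t\lambda_ta_t$ with $\lambda\in\mathbb R_+^{(T)}$. For small $\varepsilon>0$, put
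$$a_t^1:=a_t+\varepsilon x,\qquad c^1:=c+\varepsilon\Big(\sum_t\lambda_t\Big)x.$$
Then $0\ne c^1\in\operatorname{cone}(a^1)$, and (C1) holds at $x$. By Lemma 4, $(a^1,c^1)\in\operatorname{cl}Z$. Letting $\varepsilon\to0$ gives $(a,c)\in\operatorname{cl}Z$.

Scenario 5, with $c=0$. Here $Z=\operatorname{int}\Theta_{cc}$. If $\sup_tb_t\le0$, then $\Theta_{cc}=\Theta$. Otherwise each $a\in\Theta_{cc}$ has a feasible point $x\ne0$. For every $\varepsilon>0$, the parameter $(a_t+\varepsilon x)_{t\in T}$ satisfies (C1), and so belongs to $\operatorname{int}\Theta_{cc}$.

Scenario 5, with $c\ne0$, $|T|\ge n$ and $\sup_tb_t>0$. We apply Proposition 2 to any $a\in\Theta_{cc}$. If $n=1$, case (i) holds, because feasible points are nonzero. If $T$ is finite, case (ii) holds with $z=c$. If $b$ has no zero entry, case (iii) holds, because $S\ne\emptyset$. □

*Remark 2* In scenarios 1, 2, 4 and 7, Theorem 4 only adds that the conditions of [10] are necessary when $\Theta_{cc}\ne\emptyset$. The substantial changes are in the other three. The sign condition on $b$ disappears in scenario 3 and is replaced by an exact condition in scenario 5, and scenario 6 is settled for infinite $T$.
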